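\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\htr}{\mathrm{htr}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof that Linear Identifiability\\ and HTC-identifiability Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao and Evans showed that the coefficients of a linear structural equation model can be computed, one vertex at a time, from linear equations attached to the missing bidirected edges exactly when the graph is HTC-identifiable. We give a short, self-contained proof for all mixed graphs, including those with directed cycles. At each vertex, both properties say that the same matrix has full column rank. The link between this rank and half-treks comes from expanding one sparse determinant. The proof uses neither the trek rule nor Menger's theorem, and it assumes no earlier result on the half-trek criterion.
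\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} describes a random vector $X$ by a system
\[
X=\Lambda^TX+\epsilon,
\]
where $\epsilon$ is a centred Gaussian vector with covariance matrix $\Omega$. A graph prescribes which entries of $\Lambda$ and $\Omega$ vanish, and one would like to compute the other entries from the covariance matrix of $X$.

\subsection{Directed Mixed Graphs}

Let $G=(V,\D,\B)$ be a finite \emph{mixed graph} without loops, with directed edges $\D$ and bidirected edges $\B$. We allow directed cycles, including those of length two, and two vertices may be joined by edges of both kinds. The sets of \emph{parents} and \emph{siblings} of $v$ are $\pa(v)=\{u:u\to v\in\D\}$ and $\sib(v)=\{u:u\leftrightarrow v\in\B\}$. We write $M_{Y,P}$ for the submatrix of $M$ with rows $Y$ and columns $P$. The empty matrix has determinant $1$.

\subsubsection{Structural Equation Model}

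The free entries of $\Lambda$ are the $\lambda_{ij}$ with $i\to j\in\D$. The free entries of $\Omega$ are the $\omega_{ij}=\omega_{ji}$ with $j\in\{i\}\cup\sib(i)$. All other entries are zero. Put $L=I-\Lambda$. The model $\M(G)$ consists of the covariance matrices
\begin{align}
\label{eqn: model}
\Sigma=L^{-T}\Omega L^{-1}
\end{align}
that arise when $L$ is invertible and $\Omega$ is positive definite.

We treat the free entries as independent indeterminates and do all linear algebra over the field of real rational functions in them. The parameter space is open and nonempty, so a rational function is zero in this field exactly when it vanishes throughout the model; otherwise it is nonzero for almost all parameter values. Each principal minor of $L$ has constant term $1$, so \emph{every principal submatrix of $L$ is invertible}.

\subsubsection{Half-treks}

A \emph{half-trek} from $y$ to $p$ is a walk of one of the forms
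\[
y=w\to\dots\to p\qquad\text{or}\qquad y\leftrightarrow w\to\dots\to p.
\]
Its \emph{left side} is $y$, and its \emph{right side} is the directed walk from $w$ to $p$, which may have length zero. We write $\htr(y)$ for the set of vertices reached by half-treks from $y$. Thus $\htr(y)$ contains $y$ and its siblings. (These vertices are often left out of $\htr(y)$, which has no effect on Definition \ref{dfn: HTC}.)

For $|Y|=|P|$, a \emph{system of half-treks} from $Y$ to $P$ has one half-trek starting at each vertex of $Y$ and one ending at each vertex of $P$. Its left sides are automatically distinct. It has \emph{no sided intersection} if its right sides are pairwise vertex-disjoint.

\subsection{Identifiability}

The following condition is due to Foygel, Draisma and Drton \cite{foygel2012half}, who proved that it makes $\Lambda$ and $\Omega$ rational functions of $\Sigma$.

\begin{dfn}
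\label{dfn: HTC}
The model $\M(G)$ is \emph{HTC-identifiable} if, for some total ordering $\prec$ of $V$, every vertex $v$ has a set $Y_v$ of $|\pa(v)|$ vertices outside $\{v\}\cup\sib(v)$ such that
\begin{enumerate}
\item some system of half-treks from $Y_v$ to $\pa(v)$ has no sided intersection, and
\item every $j\in Y_v\cap\htr(v)$ satisfies $j\prec v$.
\end{enumerate}
\end{dfn}

Yao and Evans \cite{yao2022algebraic} introduced an algebraic condition, \emph{linear identifiability}, and their main theorem \cite[Theorem 2.17]{yao2022algebraic} states that the two conditions agree. Their proof passes through quasi-linear identifiability, an algorithm that recognises it, and a recursive graphical criterion. Its central step is that a minor of $\Omega L^{-1}$ is nonzero exactly when there is a system of half-treks with no sided intersection.

The work behind that step is in \cite{foygel2012half}. One direction is Lemma 3 there, which uses the Cauchy--Binet formula and Menger's theorem. The other direction needs the argument of Lemma 2 there. The determinant is expanded over all systems of treks, giving a power series if $G$ has cycles, and the monomial of a half-trek system of least total length is shown to occur only once. This argument is also used in later work, such as that of Weihs et al.\ \cite{weihs2018determinantal}.

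In this paper we obtain both directions from one finite expansion, and then deduce the theorem by comparing two row spaces. No intermediate notion of identifiability is needed.

The device we use is classical. The correspondence between disjoint paths and matchings is that of Ingleton and Piff \cite{ingleton1973gammoids}. Ardila \cite{ardila2007transversal} interpreted it through the rows of $I-\Lambda$, and Dai et al.\ \cite{dai2026distributional} recently applied it to non-Gaussian causal models. In control theory, van der Woude \cite{woude1991graph} proved an analogous rank formula for transfer matrices. In these settings the parameters in different positions are independent. Our contribution is to apply the device to half-treks, where the symmetry of $\Omega$ has to be dealt with, and to reduce the whole theorem to it.

\section{Linear Identifiability}

We first recall the definition of Yao and Evans. Set
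\begin{align}
\label{eqn: A}
A=(a_{ij})=L^T\Sigma=\Omega L^{-1},\qquad B=(b_{ij})=AL=\Omega.
\end{align}
The entry $a_{ij}=\sigma_{ij}-\sum_{k\in\pa(i)}\lambda_{ki}\sigma_{kj}$ can be computed from $\Sigma$ and column $i$ of $\Lambda$. For $j\notin\{v\}\cup\sib(v)$, the missing bidirected edge gives the equation $b_{jv}=b_{vj}=0$. Expanding $b_{jv}$ and $b_{vj}$ writes this equation in two ways:
\begin{align}
a_{jv}-\sum_{p\in\pa(v)}a_{jp}\lambda_{pv}&=0,\label{eqn: first}\\
\sigma_{jv}-\sum_{p\in\pa(v)}\sigma_{jp}\lambda_{pv}&=\sum_{k\in\pa(j)}a_{vk}\lambda_{kj}.\label{eqn: second}
\end{align}
Suppose that the columns of $\Lambda$ are computed in an order $\prec$. To use this equation for column $v$, the unknowns in column $j$ must either be substituted or drop out. Accordingly there are two types of usable equation.
\begin{itemize}
\item[(a)] If $j\prec v$, we substitute column $j$ into (\ref{eqn: first}). The result is a linear equation for $\Lambda_{\pa(v),v}$ with coefficient row $A_{j,\pa(v)}$.
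\item[(b)] If the right-hand side of (\ref{eqn: second}) vanishes on the model, then (\ref{eqn: second}) is a linear equation for $\Lambda_{\pa(v),v}$ with coefficient row $\Sigma_{j,\pa(v)}$.
\end{itemize}
When both types apply, either may be chosen.

\begin{dfn}
\label{dfn: linear}
Given a total ordering $\prec$, call $v$ \emph{solvable} if there is a set $S_v$ of $|\pa(v)|$ vertices outside $\{v\}\cup\sib(v)$ such that the equations $b_{jv}=0$, $j\in S_v$, are usable and have linearly independent coefficient rows. The model $\M(G)$ is \emph{linearly identifiable} if some total ordering makes every vertex solvable.
\end{dfn}

This is \cite[Definition 2.2]{yao2022algebraic}, with the recursive substitution described in Section 2.1 of that paper written out. We return to its conventions after Theorem \ref{thm: main}. Each column of $\Lambda$ is the unique solution of its system. By induction along $\prec$, linear identifiability therefore makes $\Lambda$, and hence $\Omega=L^T\Sigma L$, a rational function of $\Sigma$.

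A set $S_v$ as above need not qualify as $Y_v$, so the proof has to allow for a change of sets.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
[rv/.style={circle, draw, thick, minimum size=6mm, inner sep=0.5mm}, node distance=15mm, >=stealth]
\node[rv] (2) {2};
\node[rv, right of=2] (1) {1};
\node[rv, right of=1] (3) {3};
\node[rv, right of=3] (4) {4};
\draw[->, very thick, color=blue] (1) -- (2);
\draw[->, very thick, color=blue] (1) -- (3);
\draw[->, very thick, color=blue] (3) -- (4);
\draw[<->, very thick, color=red] (3) to[bend left] (4);
\end{tikzpicture}
\caption{The set $\{2\}$ can serve as $S_4$ but not as $Y_4$.}
\label{fig: sets}
\end{figure}

\begin{ex}
In Figure \ref{fig: sets}, put the vertex $4$ first. Since $a_{41}=\sigma_{14}-\lambda_{34}\sigma_{13}=0$, the equation $b_{24}=0$ is of type (b), and it reads $\sigma_{24}=\sigma_{23}\lambda_{34}$. Its coefficient $\sigma_{23}=\omega_{11}\lambda_{12}\lambda_{13}$ is nonzero, so we may take $S_4=\{2\}$. However, no half-trek leads from $2$ to $3$, and Definition \ref{dfn: HTC} forces $Y_4=\{1\}$.
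\end{ex}

\subsection{Properties of the Minors of $\Omega$ and $A$}

An indeterminate can occupy two positions in $\Omega$. The following elementary lemma shows that this never causes a minor to cancel to zero.

\begin{lem}
\label{lem: Omega}
Let $Y,T\subseteq V$ with $|Y|=|T|$. Then $\det\Omega_{Y,T}\neq0$ if and only if there is a bijection $f:Y\to T$ with $f(y)\in\{y\}\cup\sib(y)$ for all $y\in Y$.
\end{lem}

\begin{proof}
($\Rightarrow$) Take a nonzero term in the Leibniz expansion.

($\Leftarrow$) We use induction on $|Y|$. If $Y=T$, the minor takes the value $1$ at $\Omega=I$. Otherwise, choose $y\in Y\setminus T$. As $y$ does not index a column, the indeterminate $\omega_{yf(y)}$ occurs exactly once in $\Omega_{Y,T}$. Its coefficient in the determinant is $\pm\det\Omega_{Y\setminus\{y\},T\setminus\{f(y)\}}$, which is nonzero by induction.
\end{proof}

\begin{prop}
\label{prop: minors}
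Let $Y,P\subseteq V$ with $|Y|=|P|$. Then $\det A_{Y,P}\neq0$ if and only if some system of half-treks from $Y$ to $P$ has no sided intersection. In particular, $a_{vj}\neq0$ if and only if $j\in\htr(v)$.
\end{prop}

\begin{proof}
Put $R=V\setminus P$. Since $AL=\Omega$, we have the identity of square matrices
\begin{align}
\label{eqn: sparse}
\begin{bmatrix}A_{Y,V}\\ I_{R,V}\end{bmatrix}L
=\begin{bmatrix}\Omega_{Y,V}\\ L_{R,V}\end{bmatrix},
\end{align}
in which the first factor has determinant $\pm\det A_{Y,P}$. Call an injection $g:R\to V$ a \emph{successor map} if, for each $u\in R$, either $g(u)=u$ or $u\to g(u)\in\D$. These maps are the ways to pick a nonzero entry in every row of $L_{R,V}$ without repeating a column. Expanding the determinant of the right-hand side along those rows gives
\begin{align}
\label{eqn: expansion}
\det A_{Y,P}\cdot\det L=\sum_{g}\pm\Bigg(\prod_{u:\,g(u)\neq u}\lambda_{ug(u)}\Bigg)\det\Omega_{Y,V\setminus g(R)},
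\end{align}
where $g$ runs over the successor maps. The monomial in brackets determines $g$, and the minors of $\Omega$ do not involve $\Lambda$, so different terms cannot cancel. By Lemma \ref{lem: Omega}, $\det A_{Y,P}\neq0$ if and only if
\begin{itemize}
\item[$(*)$] there are a successor map $g$ and a bijection $f:Y\to V\setminus g(R)$ with $f(y)\in\{y\}\cup\sib(y)$ for all $y\in Y$.
\end{itemize}

($\Rightarrow$) Assume $(*)$. For each $y\in Y$, follow the sequence $f(y),\,g(f(y)),\,g^2(f(y)),\dots$, stopping if it enters $P$. No vertex occurs twice, whether in one sequence or in two. Indeed, if $g^i(f(y))=g^k(f(y'))$ with $i\leq k$, then $f(y)=g^{k-i}(f(y'))$ by injectivity. As $f(y)\notin g(R)$, this forces $k=i$, and then $y=y'$. Since $V$ is finite, the sequences are therefore disjoint directed paths ending in $P$. They are the right sides of the required half-treks.

($\Leftarrow$) Given a system with no sided intersection, delete cycles from its right sides to obtain disjoint directed paths. Their final vertices are exactly the elements of $P$. For $u\in R$, let $g(u)$ be the next vertex on the path through $u$, and let $g(u)=u$ if $u$ lies on no path. Then $g$ is a successor map whose image omits exactly the initial vertices of the paths. Letting $f(y)$ be the initial vertex of the path belonging to $y$ gives $(*)$.
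\end{proof}

\begin{ex}
Take the edges $1\leftrightarrow2$, $2\to3$, $3\to2$ and $3\to4$, with $Y=\{1\}$ and $P=\{4\}$. There are infinitely many half-treks from $1$ to $4$. The right-hand side of (\ref{eqn: sparse}) is
\[
\begin{bmatrix}
\omega_{11}&\omega_{12}&0&0\\
1&0&0&0\\
0&1&-\lambda_{23}&0\\
0&-\lambda_{32}&1&-\lambda_{34}
\end{bmatrix},
\]
and (\ref{eqn: expansion}) has a single nonzero term: $a_{14}(1-\lambda_{23}\lambda_{32})=\omega_{12}\lambda_{23}\lambda_{34}$.
\end{ex}

\subsection{Connection to HTC-identifiable Graphs}

\begin{thm}[Yao and Evans]
\label{thm: main}
Let $G$ be any mixed graph. Linear identifiability of $\M(G)$ is equivalent to HTC-identifiability of $\M(G)$, and the two properties hold for the same total orderings.
\end{thm}

\begin{proof}
Fix a total ordering $\prec$ and a vertex $v$, and put
\[
P=\pa(v),\qquad Z=V\setminus\htr(v),\qquad U=Z\cup\{j\notin\sib(v):j\prec v\}.
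\]
The set $U$ is disjoint from $\{v\}\cup\sib(v)$. We show that the requirement at $v$ in each definition is equivalent to
\begin{align}
\label{eqn: rank}
\rank A_{U,P}=|P|.
\end{align}

Definition \ref{dfn: HTC} asks for a set $Y_v\subseteq U$ of size $|P|$ that is joined to $P$ by a system of half-treks with no sided intersection. By Proposition \ref{prop: minors}, this asks for a nonzero $|P|\times|P|$ minor of $A_{U,P}$, which is (\ref{eqn: rank}).

For Definition \ref{dfn: linear}, observe that the left-hand side of (\ref{eqn: second}) is $a_{vj}$. By Proposition \ref{prop: minors}, type (b) therefore applies exactly when $j\in Z$, and the usable equations are those with $j\in U$. Every parent of a vertex of $Z$ lies in $Z$, because a half-trek ending at $k$ can be extended along any edge $k\to j$. Hence $A=L^T\Sigma$ gives
\begin{align}
\label{eqn: rows}
A_{Z,P}=(L_{Z,Z})^T\,\Sigma_{Z,P}.
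\end{align}
As $L_{Z,Z}$ is invertible, $A_{Z,P}$ and $\Sigma_{Z,P}$ have the same row space. So the coefficient row of any usable equation lies in the row space of $A_{U,P}$. Moreover, this space is spanned by one coefficient row for each $j\in U$, namely $\Sigma_{j,P}$ for $j\in Z$ and $A_{j,P}$ for $j\in U\setminus Z$. Thus $v$ is solvable if and only if (\ref{eqn: rank}) holds.
\end{proof}

The change of sets takes place in (\ref{eqn: rows}). This identity is an algebraic counterpart of the graphical exchange in \cite[Lemma 1]{foygel2012half}.

The proof also covers two conventions that appear in the arguments of Yao and Evans. First, in type (b) they make each $a_{vk}$ with $k\in\pa(j)$ vanish separately. This is the same condition as ours: if the sum vanishes then $j\in Z$, so $\pa(j)\subseteq Z$ and each $a_{vk}$ is zero. Second, in the proof of \cite[Theorem 2.12]{yao2022algebraic} they test independence on the rows $A_{j,\pa(v)}$ for equations of both types. Under that convention, solvability is (\ref{eqn: rank}) directly, the identity (\ref{eqn: rows}) is not needed, and Proposition \ref{prop: minors} shows that the possible sets $S_v$ and $Y_v$ are the same.

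\section{Conclusion}

We have shown that, for a fixed ordering, linear identifiability and HTC-identifiability both amount to the rank condition (\ref{eqn: rank}) at every vertex. The simplification comes from multiplying by $I-\Lambda$ before taking a determinant. This replaces a possibly infinite sum over systems of treks by the finite sum (\ref{eqn: expansion}), whose terms cannot cancel, so directed cycles need no separate treatment.

Since linear identifiability yields rational formulas for $\Lambda$ and $\Omega$, the argument also gives a self-contained proof of the half-trek identifiability theorem \cite[Theorem 1]{foygel2012half}.

\end{document}
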